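\documentclass[12pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{ass}[thm]{Assumptions}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\phiK}{\phi_{\rm K}}

\begin{document}
\title{On the cluster points of EM and Kullback proximal algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We derive the cluster point theorems of Chr\'etien and Hero for Kullback
proximal algorithms, in the interior and on the boundary, from one inequality
between function values. The boundary theorem is false as printed, already for
an EM algorithm with one parameter, because a constraint qualification is
missing. For the Kullback kernel we prove it in a few lines under the weakest
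possible qualification. For arbitrary kernels we prove it under a rank
condition of the kind that the original argument uses tacitly.
\end{abstract}

\section{Introduction}

Let $l_y$ be the log-likelihood of an observation $y$, defined on a set
$D_l\subset\R^n$. The Kullback proximal algorithm seeks a maximizer of $l_y$
through the iteration
\begin{equation}\label{prox}
\theta^{k+1}\in{\rm argmax}_{\theta}\;
\bigl\{l_y(\theta)-\beta_k I_y(\theta,\theta^k)\bigr\},
\end{equation}
where $I_y$ is a distance-like function and $\beta_k\geq0$. If $\beta_k=1$ and
$I_y$ is the Kullback divergence between the conditional laws of the complete
data, then (\ref{prox}) is the EM algorithm of Dempster, Laird and Rubin
\cite{DLR}; see \cite{CH00}.

Interior cluster points were studied by Wu \cite{Wu} and, in proximal terms, by
Tseng \cite{Tseng} and by Al Mohamad and Broniatowski \cite{AB}. Chr\'etien and
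Hero \cite{CH} also considered the boundary. Their first main result (Theorem
3.2.1 and Corollary 3.2.2, in the arXiv numbering) says that an interior cluster
point maximizes the limiting penalized likelihood and is stationary. Their
second and principal result (Theorem 4.2.1) says that a boundary cluster point
satisfies the Karush-Kuhn-Tucker (KKT) equation with real multipliers. Its proof
differentiates (\ref{prox}) at every step, controls the ratios of constraint
values at successive iterates, bounds a sequence of approximate multipliers and
extracts a limit. The same scheme is followed in \cite{CHP}. We know of no other
proof in this generality.

Our aim is to do without these steps. We pass to the limit in an inequality
between values, and differentiate only afterwards, at the cluster point. The
inequality is not new. It is the one in the proof of Theorem 1 of Razaviyayn,
Hong and Luo \cite{RHL}, and our treatment of the interior is their argument
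with a varying $\beta_k$. Their theorem requires a surrogate that is continuous
on a closed convex set, whereas here $I_y$ is singular on the boundary and the
constraints are nonlinear. What we add is that the singularity can be avoided.
When the \emph{second} argument of the Kullback divergence tends to the
boundary, the terms of the active constraints become multiples of those
constraints, so the limit already has the form of a Lagrangian. For a general
kernel, these terms vanish at test points having the same active constraint
values as the current iterate. The related phenomenon of stationarity with the
boundary coordinates frozen appears in Chen, Li and So \cite[Theorem 3.1]{CLS}
for separable Bregman kernels, and in Salek and Hayashi \cite[Theorem 2.3]{SH}
for a mirror descent on the simplex.

We obtain two results. The interior theorem is proved in full, without
coercivity or identifiability. The boundary theorem cannot be proved as printed,
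since Example \ref{counter} refutes it, and Theorem \ref{boundary} supplies the
missing hypothesis. For the Kullback kernel, which is the one that occurs in EM,
this hypothesis is necessary as well as sufficient for the statement to hold for
all objectives and relaxation sequences (Proposition \ref{sharp}). For other
kernels we make no claim of optimality, but every case within reach of the
original argument is covered (Remark \ref{original}).

Section \ref{frame} contains the assumptions and the inequality. Sections
\ref{int} and \ref{bd} treat the interior and the boundary. Section \ref{app}
checks the qualification in two statistical models. The complete proof of the
boundary theorem consists of Lemma \ref{key} and the proof of Theorem
\ref{boundary}.

\section{The Kullback proximal setting}\label{frame}

\subsection{Notation and assumptions}

Let $D_I\subset D_l\times D_l$ be the domain of $I_y$, and put
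$$F_\beta(\theta,\bar\theta)=l_y(\theta)-\beta I_y(\theta,\bar\theta).$$
The maximum in (\ref{prox}) is taken over all $\theta$ with
$(\theta,\theta^k)\in D_I$. Throughout, we keep the following part of
Assumptions 2.3.1--2.3.3 of \cite{CH}.

\begin{ass}\label{A}
(i) $l_y$ is differentiable on $D_l$.\\
(ii) $\beta_k\geq0$ and $\beta_k\to\beta^*<\infty$.\\
(iii) $I_y\geq0$. If $(\theta,\bar\theta)\in D_I$, then
$(\bar\theta,\bar\theta)\in D_I$ and $I_y(\bar\theta,\bar\theta)=0$.\\
(iv) The maximum in (\ref{prox}) is attained for every $k$.
\end{ass}

Once a cluster point $\theta^*$ is given, limits in $k$ are taken along a fixed
subsequence on which $\theta^k\to\theta^*$.

\subsection{Monotonicity and the basic inequality}

The following is our only lemma; compare \cite[proof of Theorem 1]{RHL}.

\begin{lem}\label{key}
The sequence $(l_y(\theta^k))_{k\in\mathbb N}$ is nondecreasing. If
$\theta^*\in D_l$ is a cluster point of $(\theta^k)_{k\in\mathbb N}$, then
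\begin{equation}\label{basic}
l_y(\theta)-\beta_kI_y(\theta,\theta^k)\leq l_y(\theta^*)
\qquad\text{whenever }(\theta,\theta^k)\in D_I .
\end{equation}
\end{lem}

\begin{proof}
By (\ref{prox}) and $\beta_kI_y\geq0$,
$$F_{\beta_k}(\theta,\theta^k)\leq F_{\beta_k}(\theta^{k+1},\theta^k)
\leq l_y(\theta^{k+1}).$$
Taking $\theta=\theta^k$ gives monotonicity. A subsequence of the values tends
to $l_y(\theta^*)$, so $l_y(\theta^{k+1})\leq l_y(\theta^*)$ for every $k$.
\end{proof}

\section{Analysis of cluster points in the interior}\label{int}

In this section $I_y$ has the regularity given by Assumptions 2.3.2 of
\cite{CH}: it is continuous at each point of $D_I$, and
$I_y(\cdot,\bar\theta)$ is differentiable at $\bar\theta$. As usual
$I_y=+\infty$ outside its domain, so continuity at a point of $D_I$ includes
that nearby pairs of $D_l\times D_l$ belong to $D_I$. The proofs in \cite{CH}
rely on this too. The next statement contains Theorems 3.2.1 ($\beta^*>0$) and
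3.2.4 ($\beta^*=0$) of \cite{CH}, and uses no differentiability.

\begin{thm}\label{interior}
If $\theta^*$ is a cluster point with $(\theta^*,\theta^*)\in D_I$, then
$F_{\beta^*}(\theta,\theta^*)\leq F_{\beta^*}(\theta^*,\theta^*)$ whenever
$(\theta,\theta^*)\in D_I$.
\end{thm}

\begin{proof}
Fix $\theta$ and pass to the limit in (\ref{basic}). The right-hand side equals
$F_{\beta^*}(\theta^*,\theta^*)$.
\end{proof}

\begin{cor}
If moreover $(\theta^*,\theta^*)\in{\rm int}\,D_I$, then
$\nabla l_y(\theta^*)=0$. In particular, $\theta^*$ maximizes $l_y$ when $l_y$
is concave.
\end{cor}

\begin{proof}
At the interior point $\theta^*$, the function $F_{\beta^*}(\cdot,\theta^*)$ has
a maximum and $I_y(\cdot,\theta^*)$ has a minimum. Both gradients vanish there,
hence so does that of $l_y$.
\end{proof}

\section{Analysis of boundary cluster points}\label{bd}

We now add to Assumptions \ref{A} the structure imposed in
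\cite[Section 4]{CH}, writing one index $i$ for the pairs $(i,j)$ used there.

\begin{ass}\label{B}
We have $D_I=D\times D$, where
$D=\{\theta\in D_l\mid t_i(\theta)>0,\ i=1,\dots,m\}$, and
\begin{equation}\label{div}
I_y(\theta,\bar\theta)=\sum_{i=1}^m\alpha_i\,t_i(\theta)\,
\phi\Bigl(\frac{t_i(\bar\theta)}{t_i(\theta)}\Bigr).
\end{equation}
Here $\alpha_i\geq0$, the functions $t_i:D_l\to\R$ are $C^1$, and the kernel
$\phi:(0,\infty)\to[0,\infty)$ is convex, is $C^1$ and vanishes exactly at $1$.
\end{ass}

By convexity, the limit $\phi(0+)\in(0,\infty]$ exists. The \emph{Kullback
kernel} is
$$\phiK(\tau)=\tau\log\tau-\tau+1,\qquad \phiK(0+)=1 .$$
The examples of \cite{CH} are written with $\tau\log\tau$, which is not
nonnegative. It gives the same $I_y$ as $\phiK$, because the $t_i$ there come in
groups that have a common weight and sum to one.

Let $\theta^*\in{\rm int}\,D_l$ lie in the closure of $D$, and put
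$$A=\{i\mid t_i(\theta^*)=0\},\qquad
L={\rm span}\{\nabla t_i(\theta^*)\mid i\in A\}.$$
Theorem 4.2.1 of \cite{CH} asserts that, if $\theta^*$ is a cluster point, then
\begin{equation}\label{kkt}
\nabla l_y(\theta^*)+\sum_{i\in A}\lambda_i\nabla t_i(\theta^*)=0
\qquad\text{for some real numbers }\lambda_i ,
\end{equation}
that is, $\nabla l_y(\theta^*)\in L$. Neither that theorem nor ours prescribes
the signs of the $\lambda_i$.

\subsection{The need for a constraint qualification}

\begin{exa}\label{counter}
For $\theta\in\R$, let $p(\theta)=\theta_+^2/(1+\theta_+^2)$, where
$\theta_+=\max(\theta,0)$. We observe the value $y=-1$ of
$Y\sim\mathcal N(\theta,1)$. The hidden datum is an independent Bernoulli
variable with parameter $p(\theta)$. Started at $\theta^0>0$, the EM algorithm
is (\ref{prox}) with
$$l_y(\theta)=-\tfrac12(\theta+1)^2+{\rm const},\quad t_1=p,\quad t_2=1-p,
\quad \alpha_i=\beta_k=1,\quad\phi=\phiK .$$
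Thus $D=(0,\infty)$ and, up to a term independent of $\theta$,
$$F_1(\theta,\theta^k)=-\tfrac12(\theta+1)^2+2p(\theta^k)\log\theta
-\log(1+\theta^2).$$
This tends to $-\infty$ at both ends of $D$. A maximizer therefore exists, and
setting the derivative to zero gives
$$\theta^{k+1}(1+\theta^{k+1})=2\bigl(p(\theta^k)-p(\theta^{k+1})\bigr).$$
The right-hand side telescopes, so $\sum_{k\geq1}\theta^k\leq2$ and the iterates
converge to $\theta^*=0$. There $A=\{1\}$ and $t_1'(0)=0$, while $l_y'(0)=-1$.
Hence (\ref{kkt}) fails.

The remaining hypotheses of \cite[Theorem 4.2.1]{CH} hold. Indeed $l_y$ tends to
$-\infty$ at infinity, and $I_y(\theta,\bar\theta)=\Psi(t(\theta),t(\bar\theta))$
with $\Psi(a,b)=\sum_i a_i\phiK(b_i/a_i)$. On positive vectors, $\Psi$ is smooth,
vanishes only for $a=b$ and tends to $+\infty$ with $\|a\|$.
\end{exa}

The proof in \cite{CH} breaks down when the optimality condition at $\theta^k$
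is rewritten using only a subfamily of the active gradients that is independent
at $\theta^*$. This subfamily remains independent at $\theta^k$, but it spans the
other active gradients only if their rank has not increased. In the example the
rank is $1$ at every iterate and $0$ in the limit. In particular, the hypothesis
of \cite[Remark 4.2.2]{CH}, independence at the iterates, does not suffice either.

\subsection{The KKT equation at qualified cluster points}

Let $N$ be the regular normal cone to $D$ at $\theta^*$,
$$N=\bigl\{v\in\R^n\mid\langle v,\theta-\theta^*\rangle\leq
o(\|\theta-\theta^*\|)\ \text{ as }\theta\to\theta^*\text{ in }D\bigr\}.$$
If $f$ is differentiable at $\theta^*$ and $f\leq f(\theta^*)$ on $D$, then
$\nabla f(\theta^*)\in N$, by the definition of the derivative. Condition (a)
below uses a version without signs of Guignard's qualification \cite{Gu}.
Condition (b) is a weak form of Janin's \cite{Ja}.

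\begin{thm}\label{boundary}
Under Assumptions \ref{A} and \ref{B}, a cluster point
$\theta^*\in{\rm int}\,D_l$ satisfies (\ref{kkt}) in each of the following cases:
\begin{itemize}
\item[\rm(a)] $\phi(0+)<\infty$, as for the Kullback kernel, and $N\subset L$;
\item[\rm(b)] the family $(\nabla t_i(\theta))_{i\in A}$ has constant rank for
$\theta$ near $\theta^*$.
\end{itemize}
\end{thm}

\begin{proof}
The set $U=\{\theta\in D_l\mid t_i(\theta)>0\text{ for }i\notin A\}$ contains
$D$ and is a neighborhood of $\theta^*$. On $U$, define
$$G(\theta)=l_y(\theta)-\beta^*\sum_{i\notin A}\alpha_i\,t_i(\theta)\,
\phi\Bigl(\frac{t_i(\theta^*)}{t_i(\theta)}\Bigr).$$
The sum is nonnegative and vanishes at $\theta^*$. Hence
$G(\theta^*)=l_y(\theta^*)$ and $\nabla G(\theta^*)=\nabla l_y(\theta^*)$.

(a) Fix $\theta\in D$ and pass to the limit in (\ref{basic}). For $i\in A$ the
ratio $t_i(\theta^k)/t_i(\theta)$ tends to $0$, so
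\begin{equation}\label{lagr}
G(\theta)-\beta^*\phi(0+)\sum_{i\in A}\alpha_it_i(\theta)\leq l_y(\theta^*)
\qquad\text{for all }\theta\in D .
\end{equation}
At $\theta^*$ the left-hand side equals $l_y(\theta^*)$. Therefore
$$\nabla l_y(\theta^*)-\beta^*\phi(0+)\sum_{i\in A}\alpha_i\nabla t_i(\theta^*)
\in N\subset L,$$
which gives (\ref{kkt}).

(b) Let $u=(u_1,\dots,u_r)$ consist of active functions $t_i$ whose gradients at
$\theta^*$ form a basis of $L$. By the inverse function theorem, $u$ can be
completed to $C^1$ coordinates $(u,w)$ that identify a small neighborhood of
$\theta^*$ in $U$ with an open cube centered at $\theta^*=(0,0)$. On this cube the
rank is $r$, so each active gradient is a combination of
$\nabla u_1,\dots,\nabla u_r$. Thus the active $t_i$ depend on $u$ alone.

Write $\theta^k=(u^k,w^k)$, fix $w$, and take $\theta=(u^k,w)$. For $i\in A$ we
have $t_i(\theta)=t_i(\theta^k)>0$. So $\theta\in D$, and the active terms of
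$I_y(\theta,\theta^k)$ vanish because $\phi(1)=0$. In the limit, (\ref{basic})
becomes $G(0,w)\leq G(0,0)$. Hence $\partial_wG(0,0)=0$, and by the chain rule
$\nabla l_y(\theta^*)=\nabla G(\theta^*)$ is a combination of
$\nabla u_1(\theta^*),\dots,\nabla u_r(\theta^*)$.
\end{proof}

The proof does not use boundedness of the iterates, continuity of $\nabla l_y$
or positivity of $\beta^*$. Moreover, (\ref{lagr}) needs only $\phi(0+)<\infty$.
It extends the global conclusion of Theorem \ref{interior} to the boundary with
no qualification at all.

\begin{rem}\label{mf}
Condition (b) holds if the active $t_i$ are affine, or if their gradients at
$\theta^*$ are independent. The inclusion $N\subset L$ follows from the
Mangasarian-Fromovitz condition \cite{MF}, namely that some $d$ satisfies
$\langle\nabla t_i(\theta^*),d\rangle>0$ for all $i\in A$. Indeed, let $v\in N$,
$e\in L^\perp$ and $s\in\R$. Then $\theta^*+\epsilon(d+se)\in D$ for small
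$\epsilon>0$, so $\langle v,d+se\rangle\leq0$. Since $s$ is arbitrary,
$\langle v,e\rangle=0$.
\end{rem}

\begin{rem}\label{original}
The argument of \cite{CH} uses continuity of $\nabla l_y$ and $\beta^*>0$, but it
needs the active gradients to have rank $\dim L$ only at the points $\theta^k$
of the subsequence. For completeness, here is a short form of that argument under
these three hypotheses. Put $\tau_i^k=t_i(\theta^{k-1})/t_i(\theta^k)$ and
$\psi(\tau)=\phi(\tau)-\tau\phi'(\tau)$. For large $k$ the point $\theta^k$ is
interior to $D$, so
$$\nabla l_y(\theta^k)=\beta_{k-1}\sum_{i}\alpha_i\,\psi(\tau_i^k)\,
\nabla t_i(\theta^k).$$
By (\ref{prox}) and Lemma \ref{key},
$\beta_{k-1}I_y(\theta^k,\theta^{k-1})\leq l_y(\theta^k)-l_y(\theta^{k-1})\to0$.
For $i\notin A$ with $\alpha_i>0$ this gives $\phi(\tau_i^k)\to0$, hence
$\tau_i^k\to1$ by convexity, and $\psi(\tau_i^k)\to\psi(1)=0$. The part $v^k$ of
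the right-hand side indexed by $A$ thus tends to $\nabla l_y(\theta^*)$. The
matrix with columns $v^k$ and $\nabla t_i(\theta^k)$, $i\in A$, has rank
$\dim L$. Its limit has rank at most $\dim L$, which is (\ref{kkt}).
\end{rem}

\subsection{Optimality of the qualification}

For the Kullback kernel, no weaker condition on the constraints can replace
$N\subset L$. The construction of the objective below is the classical one for
regular normals; see Gould and Tolle \cite{GT} and \cite[Theorem 6.11]{RW}.

\begin{prop}\label{sharp}
Let $\phi=\phiK$, let all $\alpha_i$ be positive and let the $t_i$ be $C^1$ on
$D_l=\R^n$. Suppose that $N\not\subset L$ at a point $\theta^*$ of the closure of
$D$. Then there is a $C^1$ function $l_y$, tending to $-\infty$ at infinity, for
which (\ref{kkt}) fails although the iteration with $\beta_k=1/(k+1)$ is well
defined and converges to $\theta^*$ from every $\theta^0\in D$.
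\end{prop}

\begin{proof}
Translate so that $\theta^*=0$, and choose $v\in N\setminus L$. Let $\omega(r)$
be the supremum of $0$ and of the numbers $\langle v,\theta\rangle/\|\theta\|$
with $\theta\in D$ and $0<\|\theta\|\leq r$. This function is bounded and
nondecreasing, and $\omega(0+)=0$. Hence
$\tilde\omega(r)=\int_1^2\omega(rs)\,ds$ is continuous and nondecreasing, with
$\tilde\omega\geq\omega$ and $\tilde\omega(0)=0$. Set
$$l_y(\theta)=\langle v,\theta\rangle-\|\theta\|^2
-\int_0^{2\|\theta\|}\tilde\omega(r)\,dr .$$
Then $l_y$ is $C^1$, tends to $-\infty$ at infinity, and
$\nabla l_y(0)=v\notin L$. The integral is at least
$\|\theta\|\,\omega(\|\theta\|)$, so $l_y(\theta)\leq-\|\theta\|^2$ on the
closure of $D$.

For $b>0$ we have $a\phiK(b/a)\to\infty$ as $a\downarrow0$. The superlevel sets
of $F_{\beta_k}(\cdot,\theta^k)$ are therefore compact subsets of $D$, and the
iterates exist. They are bounded, since
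$\|\theta^k\|^2\leq-l_y(\theta^k)\leq-l_y(\theta^0)$. At any cluster point
$\theta'$, inequality (\ref{lagr}) with $\beta^*=0$ reads $l_y\leq l_y(\theta')$
on $D$. By continuity, $0=l_y(0)\leq l_y(\theta')\leq-\|\theta'\|^2$, so
$\theta'=0$.
\end{proof}

\section{Application}\label{app}

We check the Mangasarian-Fromovitz condition in two models discussed in
\cite{CH}. Both use the Kullback kernel, so Theorem \ref{boundary}(a) applies
by Remark \ref{mf}.

\subsection{Finite mixtures}

Let $\theta=(\pi,\mu)$, with $\pi$ in the affine space $\sum_j\pi_j=1$. Let the
component densities $f(y_i;\mu_j)$ be positive and $C^1$ for $\mu_j$ in an open
set. Put
$$g_i=\sum_j\pi_jf(y_i;\mu_j),\qquad l_y=\sum_i\log g_i,\qquad
t_{ij}=\pi_jf(y_i;\mu_j)/g_i .$$
The set $D_l$ on which all $g_i$ are positive is open, and it contains every
$(\pi,\mu)$ with $\pi\geq0$. At a cluster point in $D_l$, the constraint $t_{ij}$
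is active exactly when $\pi_j^*=0$, and its gradient is then a positive multiple
of $\nabla\pi_j$. We take for $d$ the direction from $\pi^*$ to the uniform
weights.

\subsection{Competing risks}

In \cite[Section 5.1]{CH}, the functions $t_i$ are the quantities
$$1-p_j,\qquad(1-\pi_jp_j)(1-q_j),\qquad\pi_{j-1}-\pi_jp_j,$$
divided by normalizing sums. We restrict $D_l$ to the region where these sums
are positive. Consider a cluster point in ${\rm int}\,D_l$ with $0<\pi_j<1$,
$p_j\leq1$ and $q_j<1$ for all $j$. Constraints of the second kind are inactive
there. The direction $d$ that lowers every $p_j$ at unit speed raises the first
and third quantities at the positive rates $1$ and $\pi_j$. The nonconvex
monotonicity constraints of this model are therefore covered.

\section{Conclusions}

Both cluster point theorems follow from inequality (\ref{basic}) by choosing a
test point. A fixed test point suffices in the interior and, for the Kullback
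kernel, on the boundary. For a general kernel one takes a test point on the
level set of the active constraints through the current iterate. Neither choice
requires an estimate on successive iterates or on approximate multipliers. The
boundary theorem needs a constraint qualification, and for the Kullback kernel
the exact one is $N\subset L$.

\begin{thebibliography}{99}

\bibitem{AB} D. Al Mohamad and M. Broniatowski, A proximal point algorithm for
minimum divergence estimators with application to mixture models,
arXiv:1603.07117 (2016).

\bibitem{CLS} H. Chen, J. Li and A. M.-C. So, Spurious stationarity and hardness
results for Bregman proximal-type algorithms, arXiv:2404.08073, version of May
2026.

\bibitem{CH00} S. Chr\'etien and A. O. Hero, Kullback proximal algorithms for
maximum likelihood estimation, \emph{IEEE Trans. Inform. Theory} 46 (2000),
1800--1810.

\bibitem{CH} S. Chr\'etien and A. O. Hero, On EM algorithms and their proximal
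generalizations, \emph{ESAIM Probab. Stat.} 12 (2008), 308--326;
arXiv:1201.5912.

\bibitem{CHP} S. Chr\'etien, A. O. Hero and H. Perdry, Space alternating
penalized Kullback proximal point algorithms for maximizing likelihood with
nondifferentiable penalty, arXiv:0901.0017.

\bibitem{DLR} A. P. Dempster, N. M. Laird and D. B. Rubin, Maximum likelihood
from incomplete data via the EM algorithm, \emph{J. Roy. Statist. Soc. Ser. B}
39 (1977), 1--38.

\bibitem{GT} F. J. Gould and J. W. Tolle, A necessary and sufficient
qualification for constrained optimization, \emph{SIAM J. Appl. Math.} 20
(1971), 164--172.

\bibitem{Gu} M. Guignard, Generalized Kuhn-Tucker conditions for mathematical
programming problems in a Banach space, \emph{SIAM J. Control} 7 (1969),
232--241.

\bibitem{Ja} R. Janin, Directional derivative of the marginal function in
nonlinear programming, \emph{Math. Programming Stud.} 21 (1984), 110--126.

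\bibitem{MF} O. L. Mangasarian and S. Fromovitz, The Fritz John necessary
optimality conditions in the presence of equality and inequality constraints,
\emph{J. Math. Anal. Appl.} 17 (1967), 37--47.

\bibitem{RHL} M. Razaviyayn, M. Hong and Z.-Q. Luo, A unified convergence
analysis of block successive minimization methods for nonsmooth optimization,
\emph{SIAM J. Optim.} 23 (2013), 1126--1153; arXiv:1209.2385.

\bibitem{RW} R. T. Rockafellar and R. J.-B. Wets, \emph{Variational Analysis},
Springer, 1998.

\bibitem{SH} F. Salek and M. Hayashi, Relative-entropy geometry and convergence
in nonconvex wiretap optimization, arXiv:2610.18785 (2026).

\bibitem{Tseng} P. Tseng, An analysis of the EM algorithm and entropy-like
proximal point methods, \emph{Math. Oper. Res.} 29 (2004), 27--44.

\bibitem{Wu} C. F. J. Wu, On the convergence properties of the EM algorithm,
\emph{Ann. Statist.} 11 (1983), 95--103.

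\end{thebibliography}
\end{document}
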